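# PRIMAL-DUAL SPLITTING FOR SYSTEMS OF MONOTONE INCLUSIONS WITH ARBITRARY ERRORS IN A MINORITY OF THE ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a splitting algorithm for solvable systems of monotone inclusions with monotone Lipschitz coupling in Hilbert spaces. Each iteration makes one backward and at most two forward evaluations. It is called reliable if their errors are below a prescribed tolerance $\delta_n=o(n^{-2})$, and faulty otherwise. Faulty iterations are not identified, and their errors may have any size. Let $D_n$ be the number of reliable minus the number of faulty iterations among the first $n$. If $D_n\to+\infty$, the output converges strongly to a primal-dual solution, with residual $o(1/D_n)$. No deterministic method with these evaluations can guarantee convergence when $D_n$ merely stays above a constant, and none has a better worst-case order than $1/D_n$. With other parameters, and at a slower rate, the algorithm converges strongly whenever the errors are absolutely summable along some unknown set of iterations of lower density greater than $1/2$.

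*Mathematics Subject Classification*: 47H05, 65K05, 90C25, 68Q25.

*Key words and phrases*: Coupled systems, Error tolerance, Monotone inclusion, Operator splitting, Strong convergence.

## 1. Introduction and Problem Formulation

Many primal-dual methods arise by applying Tseng's forward-backward-forward scheme [18], in the inexact form of [7], in a product space. Boţ, Csetnek and Nagy [4] treated systems of coupled inclusions in this way. Their Theorem 3.1 gives weak convergence when the errors in the evaluations are absolutely summable, and strong convergence under additional uniform monotonicity assumptions.

These conclusions have been strengthened in several ways. More general systems are solved in [10, 8], and [8] obtains strong convergence without uniform monotonicity. With exact evaluations, anchored extragradient methods have residual $O(1/n)$ [22, 13, 9], strong convergence is known for such methods [23], and momentum methods reach $o(1/n)$ [5, 6]. The hypothesis on the errors has changed less. Inexact Halpern-type methods are studied in [3, 11, 14, 21]. Some of them admit nonsummable errors, but the errors must still become small.

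Gross errors have been considered in other settings. The fixed point iterations in [17] are contractive and suffer random faults. The methods in [20] use a reliable majority of workers within each round. The bounds in [19] grow with the total size of the corruption. One can also protect any method against $\kappa$ wrong evaluations by repeating each evaluation $2\kappa+1$ times. This turns $O(1/n)$ into $O(\kappa/n)$, which gives no decay when $\kappa$ is proportional to $n$.

We show that a fault need only cost two additional iterations. The residual is of order $1/(n-2\kappa)$, provided that the other iterations are accurate enough (Theorem 3.1 and Proposition 3.1). This order is optimal for deterministic methods (Theorem 5.1). To our knowledge, no earlier method for this problem keeps the order $1/n$ when a fixed fraction of the iterations, chosen by an adversary, return arbitrary values. Corollary 3.1 covers the hypotheses of [4, Theorem 3.1]. It gives strong convergence without uniform monotonicity, and it needs summability only along a set of lower density above $1/2$.

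Two ingredients are borrowed. The basic step and its Lyapunov inequality are those of the fast extragradient method [13] in its composite form [9]; see also [11, 22]. Moving forward or back after an unreliable test is a standard device in searching with lies and in interactive coding [15, 1, 12, 16]. We connect them by observing that the Lyapunov function involves neither the solution nor the intermediate iterates. Its sign can therefore be tested at the current point alone, and a point that truly passes is useful regardless of the errors that produced it. A shift of the operator and slowly increasing thresholds deal with the small errors of the reliable iterations.

We work with the problem of [4].

**Problem 1.1.** For $i=1,\dots,m$, let $\mathcal H_i$ and $\mathcal G_i$ be real Hilbert spaces, and put $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_m$. Let $B_i:\mathcal H\to\mathcal H_i$ be $\mu_i$-Lipschitz continuous with $\mu_i>0$, and assume that $B=(B_1,\dots,B_m)$ is monotone. Let $A_i:\mathcal G_i\to2^{\mathcal G_i}$ be maximally monotone, let $C_i:\mathcal G_i\to2^{\mathcal G_i}$ be monotone with $\nu_i$-Lipschitz continuous inverse $C_i^{-1}:\mathcal G_i\to\mathcal G_i$, and let $L_i:\mathcal H_i\to\mathcal G_i$ be linear and continuous. Find $\overline x\in\mathcal H$ and $\overline v_i\in\mathcal G_i$ such that

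$$0=L_i^*\overline v_i+B_i(\overline x)\quad\text{and}\quad\overline v_i\in(A_i\,\Box\,C_i)(L_i\overline x_i),\qquad i=1,\dots,m.\tag{1.1}$$

Such a pair $(\overline x,\overline v)$ is a *primal-dual solution*. Its first part solves the system $0\in L_i^*(A_i\Box C_i)(L_i\overline x_i)+B_i(\overline x)$, $i=1,\dots,m$, and its second part solves the dual system.

Section 2 collects the facts we need. Section 3 contains the algorithm and its analysis, and Section 4 applies it to convex minimization. Section 5 proves the lower bounds.

## 2. Notations and Preliminaries

We write $\langle\cdot|\cdot\rangle$ for inner products, $P_S$ for the projection onto a closed convex set $S$, and $A\Box C=(A^{-1}+C^{-1})^{-1}$ for the parallel sum. The resolvent of $M$ is $J_M=(\mathrm{Id}+M)^{-1}$.

The following facts about a maximally monotone operator $M$ are in [2, Chapters 23 and 24]. The maps $J_M$ and $\mathrm{Id}-J_M$ are everywhere defined and nonexpansive. Adding an everywhere defined monotone Lipschitz operator preserves maximality. If $M$ is strongly monotone, it has exactly one zero. If $\operatorname{zer}M\ne\varnothing$, this set is closed and convex, and for every $w$

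$$J_{\lambda M}w\to P_{\operatorname{zer}M}w\quad\text{strongly as }\lambda\to+\infty.\tag{2.1}$$

On $\mathcal K=\mathcal H\times\mathcal G_1\times\dots\times\mathcal G_m$ define

$$\mathbf A(x,v)=\{0\}\times\prod_{i=1}^mA_i^{-1}v_i,\qquad\mathbf B(x,v)=\big((L_i^*v_i+B_ix)_i,\ (C_i^{-1}v_i-L_ix_i)_i\big).$$

As shown in the proof of [4, Theorem 3.1], $\mathbf A$ is maximally monotone, $J_{\lambda\mathbf A}(x,v)=(x,(J_{\lambda A_i^{-1}}v_i)_i)$, and $\mathbf B$ is monotone and Lipschitz continuous with constant

$$\beta=\max\Big\{\Big(\sum_{i=1}^m\mu_i^2\Big)^{1/2},\nu_1,\dots,\nu_m\Big\}+\max_i\|L_i\|.$$

Moreover, the primal-dual solutions form the set $Z$ of zeros of $\mathbf M=\mathbf A+\mathbf B$. Below, $\beta$ may be any positive Lipschitz constant of $\mathbf B$, and $\gamma=1/\beta$.

We measure accuracy by the forward-backward residual

$$\operatorname{res}(u)=\|u-J_{\gamma\mathbf A}(u-\gamma\mathbf Bu)\|.$$

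It is $3$-Lipschitz continuous and vanishes exactly on $Z$. If $r\in\gamma\mathbf Mu$, then $u=J_{\gamma\mathbf A}(u+r-\gamma\mathbf Bu)$, and so

$$\operatorname{res}(u)\le\|r\|.\tag{2.2}$$

Given an anchor $w\in\mathcal K$, put $S_0(u)=\mathcal K$ and

$$S_j(u)=\{r\in\mathcal K:\ j\|r\|^2+2\langle r|u-w\rangle\le0\},\qquad j\ge1.$$

For $j\ge1$ this is the closed ball with centre $(w-u)/j$ and radius $\|w-u\|/j$. Its projection is explicit, and for all $j\ge0$

$$|\operatorname{dist}(r,S_j(u))-\operatorname{dist}(r',S_j(u'))|\le\|r-r'\|+2\|u-u'\|.\tag{2.3}$$

## 3. The Fault-tolerant Primal-dual Splitting Algorithm

The algorithm runs in stages. Within a stage, a counter $j$ rises by one after a successful test and falls by one after a failed test. While $j\le N$, the stage builds a candidate $\xi$. While $j>N$, it checks this candidate. The vectors $a_n,b_n,c_n\in\mathcal K$ are the unknown errors of iteration $n$.

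**Algorithm 3.1.** Choose $\mathbf x_0\in\mathcal K$, $s\in\,]0,1]$ and a nonincreasing sequence $(\delta_n)_{n\ge1}$ in $\mathbb R_+$ with $n^{2s}\delta_n\to0$. For integers $\nu\ge1$, put $\eta_\nu=0$ if $s=1$ and $\eta_\nu=\nu^{-s/2}$ if $s<1$, and define

$$t_{\nu,0}=0,\qquad t_{\nu,l+1}=t_{\nu,l}+1+\lfloor\eta_\nu t_{\nu,l}\rfloor,$$

$$\sigma_\nu(t)=12\sum_{0\le l'<l}\delta_{\nu+t_{\nu,l'}}\quad\text{for }t_{\nu,l}\le t<t_{\nu,l+1}.$$

The iterations are numbered $n=1,2,\dots$ consecutively through the stages $k=0,1,\dots$. At the start of stage $k$, set

$$N=N_k=\lceil5^{sk}\rceil,\qquad\delta=\delta_{5^k},\qquad(w,\alpha)=\begin{cases}(\mathbf x_0,N^{-1/2}),&k\text{ even},\\(\xi_{k-1},N^{-1}),&k\text{ odd},\end{cases}$$

together with $j=0$ and $z_0=w$. Repeat the following iteration until $j=4\cdot5^k$.

1. With $\ell=\min\{j,N\}$, compute
$$u=J_{\frac{\gamma}{1+\alpha}\mathbf A}\Big(\frac{z_\ell+\alpha w}{1+\alpha}\Big)+b_n,\qquad r=z_\ell-u+\gamma(\mathbf Bu+a_n),\qquad g=P_{S_\ell(u)}r-r.$$

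2. If $j\le N$, *accept* when $\|g\|\le50j\delta$. Upon acceptance with $j<N$, put $\theta=j/(j+1)$ and
$$y=w+\theta(u-w-r-g),\qquad z_{j+1}=w+\theta(u-w)-\gamma(\mathbf By+c_n)-g.\tag{3.1}$$
Upon acceptance with $j=N$, create the candidate $\xi=u$ and record $\nu=n$.

3. If $j>N$, the iteration is a *check* of $\xi$ of age $t=n-\nu-1$. *Accept* when
$$\|g\|+\|\xi-u\|\le50(N+1)\delta+\sigma_\nu(t).\tag{3.2}$$

4. Replace $j$ by $j+1$ upon acceptance. Otherwise *reject*, and replace $j$ by $j-1$.

When the stage ends, set $\xi_k=\xi$. The output $\mathbf x_n$ after $n$ iterations is $\xi_k$ for the last completed odd stage $k$, or $\mathbf x_0$ if there is none.

An iteration with $j=0$ always accepts, so the counter is never negative. As in [4], each evaluation splits over the $m$ inclusions.

Put $\varepsilon_n=\max\{\gamma\|a_n\|,\|b_n\|,\gamma\|c_n\|\}$. Iteration $n$ is *reliable* if $\varepsilon_n\le\delta_n$ and *faulty* otherwise. Let $\kappa_n$ be the number of faulty iterations among the first $n$, and let

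$$D_n=n-2\kappa_n.$$

The algorithm has no information about $\kappa_n$.

**Theorem 3.1.** *Assume that $Z\neq\varnothing$ in Problem 1.1, and put $\overline{\mathbf x}=P_Z\mathbf x_0$ and $d_0=\|\mathbf x_0-\overline{\mathbf x}\|$. The output of Algorithm 3.1 has the following properties.*

(i) *If $s=1$ and $D_n\to+\infty$, then $\mathbf x_n\to\overline{\mathbf x}$ strongly and $\operatorname{res}(\mathbf x_n)=o(1/D_n)$.*

(ii) *If $s\in\,]0,1]$ and $\limsup\kappa_n/n<1/2$, then $\mathbf x_n\to\overline{\mathbf x}$ strongly and $\operatorname{res}(\mathbf x_n)=o(n^{-s})$.*

(iii) *If $s=1$ and $D_1,\dots,D_n>0$, then, with an absolute constant $C$,*
$$\operatorname{res}(\mathbf x_n)\le\frac{C\,(d_0+\sup_{l\ge1}l^2\delta_l)}{D_n}.$$

*Proof.* For a given stage, set

$$F=\gamma\mathbf B,\qquad G=\gamma\mathbf A+\alpha(\mathrm{Id}-w),\qquad U=J_G,\qquad R=\mathrm{Id}-U+F\circ U.$$

Then $F$ is nonexpansive and $Rz\in(G+F)(Uz)$. In the absence of errors, the algorithm computes $u=Uz_\ell$ and $r=Rz_\ell$. Define

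$$\Phi_j(z)=\operatorname{dist}(Rz,S_j(Uz)).$$

Since $U$ is nonexpansive and $R$ is $2$-Lipschitz continuous, (2.3) shows that $\Phi_j$ is $4$-Lipschitz continuous. To each candidate we attach the number

$$\Psi=\Phi_N(z_N)+\|\xi-Uz_N\|.$$

It stays fixed until the candidate is discarded, which happens when the counter returns to $N$.

*Step 1: an exact step.* Let $j\ge0$, $u=Uz$ and $r=Rz$, and let $g$ be any vector with $q:=r+g\in S_j(u)$. Define $y$ and $z^+$ by (3.1) with $c_n=0$. We claim that

$$\Phi_{j+1}(z^+)\le\|g\|.\tag{3.3}$$

After a translation we may assume $w=0$. Put $u^+=Uz^+$, $q^+=Rz^++g$ and $e=u^+-\theta u$. By (3.1),

$$Fu^+-Fy=e+q^+,\qquad u^+-y=e+\theta q.$$

Nonexpansiveness of $F$ gives

$$\|q^+\|^2-\theta^2\|q\|^2+2\langle e|q^+-\theta q\rangle\le0.$$

Furthermore,

$$\langle e|q^+-\theta q\rangle=\theta\langle u^+-u|q^+-q\rangle+(1-\theta)\langle u^+|q^+\rangle-\theta(1-\theta)\langle u|q\rangle,$$

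and the first term on the right is nonnegative because $G+F$ is monotone. Dropping it and multiplying by $(j+1)^2$, we obtain

$$(j+1)\big((j+1)\|q^+\|^2+2\langle q^+|u^+\rangle\big)\le j\big(j\|q\|^2+2\langle q|u\rangle\big)\le0.$$

Thus $q^+\in S_{j+1}(u^+)$, which proves (3.3).

*Step 2: reliable iterations.* The stages before stage $k$ take at least $5^k-1$ iterations. Hence $n\ge5^k$ and $\delta_n\le\delta$ throughout stage $k$.

Let iteration $n$ be reliable, and put $u'=Uz_\ell$ and $r'=Rz_\ell$. Then $\|u-u'\|\le\delta_n$ and $\|r-r'\|\le3\delta_n$. By (2.3),

$$\big|\,\|g\|-\Phi_\ell(z_\ell)\big|\le5\delta_n.\tag{3.4}$$

If the iteration is a check, it follows that

$$\big|\,\|g\|+\|\xi-u\|-\Psi\big|\le6\delta_n.\tag{3.5}$$

Suppose that the iteration accepts with $j<N$. Since $r+g\in S_j(u)$, (2.3) provides $q'\in S_j(u')$ with $\|q'-(r+g)\|\le2\delta$. The vector $g'=q'-r'$ satisfies $\|g'-g\|\le5\delta$. Let $y'$ and $z'$ be given by the exact step with data $(u',r',g')$. Then

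$$\|y-y'\|\le3\delta,\qquad\|z_{j+1}-z'\|\le\delta+3\delta+\delta+5\delta=10\delta.$$

By (3.3),

$$\Phi_{j+1}(z_{j+1})\le\|g'\|+40\delta\le50j\delta+45\delta.$$

In view of (3.4), every reliable iteration that tests this $z_{j+1}$ with counter $j+1$ accepts.

Suppose instead that the iteration accepts with $j=N$. By (3.4), the new candidate has $\Psi\le50N\delta+6\delta$. In view of (3.5), every reliable check of this candidate accepts.

*Step 3: pairing the iterations.* Pair each rejecting iteration, which moves the counter from $j+1$ to $j$, with the most recent iteration that moved it from $j$ to $j+1$. These pairs are disjoint. Call a pair *clean* if both members are reliable, and let $\pi_n$ be the number of clean pairs formed within the first $n$ iterations. We show that

$$\pi_n=0\ \text{ if }s=1,\qquad\pi_n=o(n)\ \text{ if }s<1.\tag{3.6}$$

By Step 2, the accepting member of a clean pair cannot have $j\le N$. So a clean pair consists of two checks of the same candidate.

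Fix a candidate, created in iteration $\nu$, that has a clean pair. Let its first reliable accepting check have age in $[t_{\nu,l},t_{\nu,l+1}[$. By (3.2) and (3.5),

$$\Psi\le50(N+1)\delta+\sigma_\nu(t_{\nu,l})+6\delta_{\nu+t_{\nu,l}}.\tag{3.7}$$

We have $\sigma_\nu(t_{\nu,l+1})=\sigma_\nu(t_{\nu,l})+12\delta_{\nu+t_{\nu,l}}$. Using (3.5) again, every reliable check of age at least $t_{\nu,l+1}$ accepts. Therefore all clean pairs of this candidate have both ages in $[t_{\nu,l},t_{\nu,l+1}[$. Their number is at most

$$t_{\nu,l+1}-t_{\nu,l}-1\le\eta_\nu t_{\nu,l}.$$

For $s=1$ this is zero. For $s<1$, it shows that each candidate has finitely many clean pairs. It also shows that, at any time, their number is at most $\eta_\nu$ times the number of checks of that candidate made so far. Given $\nu_0$, the candidates created before iteration $\nu_0$ thus contribute a bounded amount to $\pi_n$, and the others contribute at most $\eta_{\nu_0}n$. Letting $\nu_0\to\infty$ proves (3.6).

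After $n$ iterations, with the algorithm in stage $k$ and counter $j$, there are $h_n=5^k-1+j$ unpaired iterations. All of them accepted. Let $h_n^+$ of them be reliable and $h_n^-$ faulty. A clean pair contributes $2$ to $D_n$, and any other pair contributes at most $0$. Hence

$$h_n\ge h_n^+-h_n^-\ge D_n-2\pi_n.\tag{3.8}$$

*Step 4: the final candidate of a stage.* Put

$$\overline\sigma_\nu=12\sum_{l\ge0}\delta_{\nu+t_{\nu,l}},\qquad\omega_k=50(N_k+1)\delta_{5^k}+\sup_{\nu\ge5^k}\overline\sigma_\nu.$$

Call stage $k$ *sound* if it ends and its final candidate has $\Psi\le\omega_k$. We claim that a stage ending in iteration $n$ is sound whenever $D_n-2\pi_n>0$.

Indeed, at that moment $h_n=5^{k+1}-1$, so (3.8) gives

$$h_n^-<\tfrac12(5^{k+1}-1)\le3\cdot5^k-1.$$

The final candidate has $4\cdot5^k-N_k-1\ge3\cdot5^k-1$ unpaired checks. One of them is therefore reliable, and (3.7) gives $\Psi\le\omega_k$.

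Next we estimate $\omega_k$. Let $\Delta_\nu=\sup_{n\ge\nu}n^{2s}\delta_n$, so that $\Delta_\nu\to0$. If $s=1$, then $t_{\nu,l}=l$ and $\overline\sigma_\nu\le24\Delta_\nu/\nu$. If $s<1$, then for $l\ge1$ we have $t_{\nu,l}\ge(1+\eta_\nu)^{l-1}$, and hence

$$(\nu+t_{\nu,l})^{-2s}\le\nu^{-3s/2}(1+\eta_\nu)^{-(l-1)s/2}.$$

By concavity, $1-(1+\eta)^{-s/2}\ge(1-2^{-s/2})\eta$ for $\eta\in[0,1]$. Summing the geometric series yields

$$\overline\sigma_\nu\le12\Delta_\nu\Big(\nu^{-2s}+\frac{\nu^{-s}}{1-2^{-s/2}}\Big).$$

Since $N_k\le2\cdot5^{sk}$, in both cases there is a constant $C_s$, depending only on $s$, with

$$N_k\omega_k\le C_s\Delta_{5^k}\to0.\tag{3.9}$$

*Step 5: estimates for a sound stage.* Let stage $k$ be sound. For its final candidate write $u=Uz_N$, $r=Rz_N$ and $\varphi=\Phi_N(z_N)$, so that $\varphi+\|\xi_k-u\|\le\omega_k$. Put $d=\|w-\overline{\mathbf x}\|$.

The operator $G+F$ is $\alpha$-strongly monotone, and its zero is $p_k=J_{(\gamma/\alpha)\mathbf M}w$. This resolvent fixes $\overline{\mathbf x}$, and both it and its complement are nonexpansive. Thus

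$$\|p_k-\overline{\mathbf x}\|\le d,\qquad\|p_k-w\|\le d.$$

Choose $g$ with $\|g\|=\varphi$ and $q=r+g\in S_N(u)$. The zero $p'$ of $G+F+g$ satisfies $\|p'-p_k\|\le\varphi/\alpha$ and $\langle q|u-p'\rangle\ge0$. Consequently,

$$N\|q\|^2\le2\langle q|w-u\rangle\le2\langle q|w-p'\rangle\le2\|q\|(d+\varphi/\alpha).$$

As $\alpha N\ge1$, we get $\|r\|\le2d/N+3\varphi$. Strong monotonicity gives $\|u-p_k\|\le\|r\|/\alpha$. The vector $r-\alpha(u-w)$ belongs to $\gamma\mathbf Mu$, and its norm is therefore at most $2\|r\|+\alpha d$. Using $\alpha\le1$, (2.2) and the Lipschitz continuity of the residual, we conclude that

$$\|\xi_k-p_k\|\le\frac1\alpha\Big(\frac{2d}N+3\omega_k\Big),\qquad\operatorname{res}(\xi_k)\le\Big(\frac4N+\alpha\Big)d+6\omega_k.$$

Put $E_k=\|\xi_k-\overline{\mathbf x}\|$. For a sound even stage, these estimates give

$$E_k\le\big\|J_{\gamma\sqrt{N_k}\,\mathbf M}\mathbf x_0-\overline{\mathbf x}\big\|+\frac{2d_0}{\sqrt{N_k}}+3\sqrt{N_k}\,\omega_k.\tag{3.10}$$

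For a sound odd stage we have $d=E_{k-1}$, and they give

$$E_k\le3E_{k-1}+3N_k\omega_k,\qquad N_k\operatorname{res}(\xi_k)\le5E_{k-1}+6N_k\omega_k.\tag{3.11}$$

*Step 6: conclusion.* Under the hypotheses of (i) or (ii), (3.6) gives $D_n-2\pi_n\ge D_n/2$ for large $n$, and $D_n\to+\infty$. By (3.8), every stage ends. By Step 4, all but finitely many stages are sound.

Now (2.1), (3.9) and (3.10) show that $E_k\to0$ along even $k$. Then (3.11) shows that $E_k\to0$ and $N_k\operatorname{res}(\xi_k)\to0$ along odd $k$. In particular, $\mathbf x_n\to\overline{\mathbf x}$.

If $k$ is the last odd stage completed after $n$ iterations, then stage $k+2$ has not ended, so

$$5^{k+3}>h_n\ge D_n-2\pi_n.\tag{3.12}$$

Hence $N_k\ge(D_n/250)^s$ for large $n$, and $\operatorname{res}(\mathbf x_n)=o(D_n^{-s})$. This proves (i). It also proves (ii), where $\liminf D_n/n>0$.

In case (iii), there are no clean pairs, and every stage completed within $n$ iterations is sound. If $k$ is the last completed odd stage, (3.9) and (3.10) give $E_{k-1}\le3d_0+3C_1\Delta_1$. By (3.11) and (3.12),

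$$\operatorname{res}(\mathbf x_n)\le125\,(15d_0+21C_1\Delta_1)/D_n.$$

If no odd stage has ended, then $D_n\le h_n<25$ and $\operatorname{res}(\mathbf x_0)\le3d_0\le75d_0/D_n$. ∎

The case $p=1$, $I=\mathbb N$ of the next result is the error hypothesis of [4, Theorem 3.1].

**Corollary 3.1.** *Assume that $Z\ne\varnothing$. Let $1\le p<\infty$, and run Algorithm 3.1 with $0<s<1/(2p)$ and $\delta_n=n^{-1/p}$. Suppose that some set $I\subseteq\mathbb N$ satisfies*

$$\liminf_{n\to\infty}\frac{|I\cap[1,n]|}n>\frac12\qquad\text{and}\qquad\sum_{n\in I}\varepsilon_n^p<+\infty.$$

*Then $\mathbf x_n\to P_Z\mathbf x_0$ strongly and $\operatorname{res}(\mathbf x_n)=o(n^{-s})$.*

*Proof.* A faulty $n\in I$ satisfies $1/n<\varepsilon_n^p$. The reciprocals of these indices are summable, so the indices have density zero by Kronecker's lemma. Thus $\limsup\kappa_n/n<1/2$, and Theorem 3.1(ii) applies. ∎

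When a bound on the number of faults is known, a single stage gives a small constant.

**Proposition 3.1.** *Assume that $Z\ne\varnothing$, and let $n\ge2\kappa+3$. Run $n$ iterations of one stage, without its stopping rule, with $w=\mathbf x_0$, $\alpha=0$, $N=n-2\kappa-2$, $s=1$ and all tolerances zero. If all but at most $\kappa$ of these iterations are exact, then there is a current candidate $\xi$ at the end, and*

$$\operatorname{res}(\xi)\le\gamma\operatorname{dist}(0,\mathbf M\xi)\le\frac{2d_0}{n-2\kappa-2}.$$

*Proof.* Steps 1–3 do not use $\alpha>0$. There are no clean pairs, so at least $n-2\kappa=N+2$ unpaired iterations are reliable. At most $N+1$ unpaired iterations are not checks. Hence the current candidate has passed an exact check, and $\Psi=0$. Thus $r=Rz_N\in\gamma\mathbf M\xi\cap S_N(\xi)$. By monotonicity,

$$N\|r\|^2\le2\langle r|\mathbf x_0-\xi\rangle\le2\langle r|\mathbf x_0-\overline{\mathbf x}\rangle\le2d_0\|r\|.$$

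The assertion follows from (2.2). ∎

**Remark 3.1.** These results hold for each individual error sequence, so the faults may be chosen by an adversary who knows the problem and watches the run. They also cover random faults. If each iteration is faulty with conditional probability at most $\rho<1/2$, the strong law for bounded martingale differences gives $\limsup\kappa_n/n\le\rho$ almost surely. No moments of the errors are needed. By contrast, when $\mathbf A=\mathbf B=0$ the method of [4] adds up its errors, and faults on a set of density zero can make it diverge.

**Remark 3.2.** Algorithm 3.1 stores $O(n^s)$ points, and its optimal order requires tolerances $o(n^{-2})$. We do not know whether this exponent is necessary in the presence of faults. When every error is small, slower decay suffices for cocoercive equations [14]. For merely summable errors, we prove only the rates of Corollary 3.1.

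## 4. Applications to Convex Minimization Problems

We now specialize to the minimization model of [4].

**Problem 4.1.** Let $\mathcal H_i$, $\mathcal H_i'$ $(1\le i\le m)$ and $\mathcal Y_j$ $(1\le j\le p)$ be real Hilbert spaces. Let $f_i,h_i$ on $\mathcal H_i'$ and $g_j$ on $\mathcal Y_j$ be proper, convex and lower semicontinuous, with $h_i$ strongly convex. Let $T_i:\mathcal H_i\to\mathcal H_i'$ and $L_{ji}:\mathcal H_i\to\mathcal Y_j$ be linear and continuous. Writing $\Box$ also for infimal convolution, solve

$$\min_{x\in\mathcal H}\ \sum_{i=1}^m(f_i\Box h_i)(T_ix_i)+\sum_{j=1}^pg_j\Big(\sum_{i=1}^mL_{ji}x_i\Big).\tag{4.1}$$

The associated system in the unknowns $(x,y)$ is

$$0\in T_i^*(\partial f_i\Box\partial h_i)(T_ix_i)+\sum_jL_{ji}^*y_j,\qquad0\in\partial g_j^*(y_j)-\sum_iL_{ji}x_i.\tag{4.2}$$

By [4, Section 4], this is an instance of Problem 1.1 with $m+p$ inclusions and skew linear coupling. For the last $p$ inclusions, $A_{m+j}=\partial g_j^*$, $C_{m+j}^{-1}=0$ and $L_{m+j}=\mathrm{Id}$. The $x$-part of every primal-dual solution minimizes (4.1). Such a solution exists if (4.1) has a minimizer and a qualification condition holds. It suffices that, for some $x'$, each $f_i\Box h_i$ is finite and continuous at $T_ix_i'$ and each $g_j$ is finite and continuous at $\sum_iL_{ji}x_i'$.

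For (4.2), Algorithm 3.1 evaluates only the linear operators, their adjoints, the gradients $\nabla h_i^*$, and the proximal maps of $f_i^*$ and $g_j$.

**Theorem 4.1.** *Suppose that (4.2) has a solution, and apply Algorithm 3.1 to it under the hypotheses of Theorem 3.1(i) or (ii). Then the components $(x_{1,n},\dots,x_{m,n})$ of $\mathbf x_n$ converge strongly to a minimizer of (4.1). If $g_j$ is the indicator function of a nonempty closed convex set $Q_j$, then*

$$\operatorname{dist}\Big(\sum_iL_{ji}x_{i,n},\,Q_j\Big)=o(D_n^{-s}).$$

*Proof.* Convergence follows from Theorem 3.1. Consider the vector whose norm defines $\operatorname{res}(\mathbf x_n)$. Its $y_j$-component is $\gamma(v_{m+j,n}-\sum_iL_{ji}x_{i,n})$. Its $v_{m+j}$-component is the difference between $v_{m+j,n}$ and a point of $Q_j$, because $J_{\gamma\partial g_j}=P_{Q_j}$. The distance in question is therefore at most $(\beta+1)\operatorname{res}(\mathbf x_n)$. ∎

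The constraints in the consensus and support vector machine problems of [4, Section 5] have this form.

## 5. Lower Bounds

Take $\mathcal H_i=\ell^2$, $\mathcal G_i=\{0\}$ and $\mathbf x_0=0$. Problem 1.1 becomes $Bx=0$, the resolvents are the identity, and $\operatorname{res}(x)=\|Bx\|/\beta$.

Fix $\beta,d>0$. An *instance* is a monotone $\beta$-Lipschitz operator $B$ with $\operatorname{dist}(0,\operatorname{zer}B)=d$. A *method* is any deterministic rule that, in each iteration, requests the values of $B$ at two adaptively chosen points and then produces an output $\mathbf x_n$. Here an iteration is faulty if one of its answers is not exact.

For orthonormal $e_1,\dots,e_N$, put $\tau_0(x)=d/\sqrt N$, $\tau_k(x)=\langle x|e_k\rangle$ and

$$Bx=\frac\beta2\sum_{k=1}^N\big(\tau_k(x)-\tau_{k-1}(x)\big)e_k.\tag{5.1}$$

This is the usual chain operator of lower complexity bounds. On the span of the $e_k$, its linear part is $\beta/2$ times the identity minus a nonexpansive shift, and on the orthogonal complement it vanishes. So $B$ is monotone and $\beta$-Lipschitz continuous. Its zero of least norm is $(d/\sqrt N)\sum_ke_k$, so $B$ is an instance. Summing the coefficients in (5.1) and applying the Cauchy–Schwarz inequality gives

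$$\tau_N(x)\le0\quad\Longrightarrow\quad\operatorname{res}(x)\ge\frac d{2N}.\tag{5.2}$$

**Theorem 5.1.** *The following statements hold for every deterministic method as above.*

(i) *For $n\ge2\kappa$, there are an instance and errors with $\kappa_n\le\kappa$ such that*
$$\operatorname{res}(\mathbf x_n)\ge\frac d{4(n-2\kappa)+2}.$$

(ii) *For every integer $D\ge1$, there are an instance and errors such that $D_n\ge D-1$ for all $n\ge D$, but $(\mathbf x_n)$ does not converge weakly to a solution.*

*Proof.* Let $D\ge0$ and $N=2D+1$. After the $k$-th request, for $k\le2D$, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the first $k$ requested points. Answer with the first $k$ terms of (5.1). Then choose a unit vector $e_N$ orthogonal to all these vectors and points.

Let $B^+$ and $B^-$ be the operators (5.1) with last vector $e_N$ and $-e_N$, respectively. At the $k$-th requested point, $\tau_l$ vanishes for all $l\ge k$. Hence the first $D$ iterations are exact for both operators.

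Answer the subsequent iterations alternately according to $B^+$ and $B^-$. The method produces the same outputs for both instances. For each of them, $\kappa_n\le\lceil(n-D)/2\rceil$ when $n\ge D$.

For (i), take $D=n-2\kappa$. The output satisfies the hypothesis of (5.2) for one of the two instances. For (ii), the zero sets of $B^+$ and $B^-$ are disjoint, so the outputs cannot converge weakly to a solution of both. ∎

Part (i) matches Proposition 3.1 up to an absolute factor when $n\ge2\kappa+3$. Its instance depends on $n-2\kappa$, so it does not conflict with the little-$o$ rate for a fixed instance. Part (ii) shows that $D_n\to+\infty$ cannot be replaced by any constant lower bound. It also shows that the strict inequality in Theorem 3.1(ii) is necessary.

Finally, one may give each inclusion its own fault budget. If each inclusion is evaluated exactly outside a set of iterations of upper density below $1/(2m)$, Theorem 3.1(ii) with $s=1$ gives the rate $o(1/n)$. This density is best possible up to a factor of two.

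**Theorem 5.2.** *Let $m\ge2$ and $\rho>1/m$. There are $c,C>0$, depending only on $m$ and $\rho$, with the following property. For every deterministic method and every $n\ge2$, there are an instance and errors such that, for all $i$ and $t$, the values of $B_i$ are wrong in at most $\rho t+C$ of the first $t$ iterations, and*

$$\operatorname{res}(\mathbf x_n)\ge\frac{c\,d}{\ln n}.$$

*Proof.* Choose $\lambda>1$ so close to $1$ that $\rho'=(\lambda-1)/(1-\lambda^{-m})<\rho$. Let phase $k$ consist of the iterations $t$ with $\lambda^{k-1}\le t<\lambda^k$. Let $n$ lie in phase $N$, so that $N\le1+\log_\lambda n$.

Up to iteration $n$, answer the requests of phase $k$ with the first $k-1$ terms of (5.1). At the end of phase $k<N$, choose a unit vector $e_k$ in the factor $\mathcal H_i$ with $i\equiv k\pmod m$, orthogonal to the earlier $e_l$ and to all points requested so far. Choose $e_N$ in the same way after iteration $n$, and orthogonal to $\mathbf x_n$ as well. Answer all later requests exactly. Then (5.2) gives the residual bound.

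At a point requested in phase $k$, up to iteration $n$, $\tau_l$ vanishes for $l\ge k$. The error is therefore a multiple of $e_k$ and affects only the $B_i$ with $i\equiv k\pmod m$. If $t$ lies in phase $k$, the number of iterations up to $t$ in which a given $B_i$ is wrong is at most

$$k+\sum_{l\ge0}(\lambda-1)\lambda^{k-1-lm}\le1+\log_\lambda t+\rho't\le\rho t+C.\qquad∎$$
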